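# Output-Level Privacy Filters and the Price of Surprise

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy filter that watches the outputs of an interaction can run far longer than one that does not. In the information hierarchy of Taylor, Vippathalla and Coon, such a filter also knows the mechanisms behind those outputs. We ask what the outputs are worth by themselves, when the mechanisms are known only through a privacy guarantee.

We show that filtering then becomes a forecasting problem. Each guarantee determines a loss for predicting the next output, so each stopping rule has a minimax forecast cost $V$. As the per-round guarantee tightens, the worst-case privacy profile of *every* deterministic stopping rule approaches that of $\sqrt{2V}$-Gaussian differential privacy. For pure differential privacy, $V$ is proportional to a randomised Littlestone dimension, and every valid rule is dominated by a fractional form of the sparse vector technique. The exponential mechanism leads to square loss, which halves the target-charging cost. Gaussian mechanisms can be charged the code length of their outputs.

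Finally, we determine the optimal utility on independent, identically distributed outputs. It is a privacy budget divided by a generalised entropy, and one filter attains it without knowing the distribution.

## 1 Introduction

A privacy filter decides when a sequence of data releases must end if it is to remain differentially private (DP). Taylor, Vippathalla and Coon [TVC26a] classify filters by what they know: the specification of the release process, then the instantiated mechanisms, then the realised outputs. They show that each step can increase the number of permitted releases without bound.

These levels are nested, so a filter that sees an output can also evaluate its likelihood under every database. An accountant placed in front of someone else's code usually cannot. It sees the outputs, and it has been told that each release is, say, $\eta$-DP. The hierarchy does not cover this case, which suggests a question: *what can a privacy filter do with the outputs if it does not know the mechanisms?*

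We call such filters *output-level*. Ordinary composition is one example, and it charges for every round. Target charging [CL23], a black-box form of the sparse vector technique, is another. It guesses each output and charges only for wrong guesses. In principle, many other patterns in the outputs might justify continuing.

Our main result is that only predictability does. A deterministic output-level filter is as private as the output sequences it permits are easy to forecast, and the correspondence is asymptotically exact.

### 1.1 Our Contributions

**A characterisation of output-level filters.** We assign a forecast cost $V$ to each deterministic stopping rule. For any guarantee that implies $\eta$-DP, the rule's worst-case Rényi divergence of order $\alpha\le 1/(10\eta)$ is $\alpha V$, up to a factor $e^{5\alpha\eta}$. This holds for every horizon and every finite alphabet. As $\eta\to0$, the worst-case privacy profile becomes Gaussian. The Gaussian limit extends to concentrated DP under a mild condition on the horizon.

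**Explicit loss functions.** Pure DP corresponds to absolute loss, and the bounded-range guarantee of the exponential mechanism corresponds to square loss. For Gaussian DP, logarithmic loss is always sufficient, and we find the sharp price of binary outputs.

**The value of outputs.** We determine the optimal $\delta$-clipped mean of the stopping time on i.i.d. outputs, including its leading constant, over all randomised output-level filters.

**Combining filters.** Any $e^{o(1/\eta^2)}$ valid deterministic filters can be run together, halting only when the last of them halts, at asymptotically no cost in privacy.

### 1.2 Quantitative Summary and Proof Ideas

**The value of outputs.** On i.i.d. outputs with law $p$, the best output-level filter has utility $(1+o(1))\,u(\varepsilon,\delta)/H(p)$. The numerator depends only on the privacy target. Table 1 gives the entropy $H$ in terms of

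$$q:=\min\{1-\max_y p(y),\ 1/2\}.$$

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function.

*Table 1. The price of one release. The gain is relative to the best filter that has the same guarantee and ignores the outputs.*

| Per-round guarantee | Forecast loss | $H(p)$, to leading order | Gain at $q=0.01$ |
|---|---|---|---|
| $\eta$-DP | absolute | $\eta^2q$ | $50$ |
| $\eta$-bounded range | square | $\frac{\eta^2}{2}q(1-q)$ | $25.3$ |
| $\mu$-Gaussian DP, binary outputs | logarithmic as $q\to0$ | $\frac{\mu^2}{2}\frac{\varphi(\Phi^{-1}(q))^2}{q(1-q)}$ | $8.9$ |

**Proof ideas.** Backward induction on the tree of permitted histories yields an optimal forecaster and an extremal release process. On that process, the forecaster spends exactly $V$ along every path. Closure under post-processing shows that no single charge needs to exceed $3\eta^2$. On any process, realised charges therefore concentrate around their conditional means, and these dominate the information released. The resulting exponential-moment bounds match.

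For the utility bound, we swap the roles of two neighbouring databases at random in each round. A filter that sees only the outputs then learns nothing about the orientation of any round. Conditional on all it sees, the privacy loss is that of a sequence of independent randomised responses.

### 1.3 Related Work

Filters and odometers originate in [RRUV16]. The realisation-level filters of [TVC26a, TVC26b] use the likelihoods of the outputs, which are unavailable here. Regehr et al. [RHL+26] describe the worst-case privacy of a filter by a Bellman equation, in a setting where the filter is told the privacy characteristics of each query. Gaussian limits for composition appear in [DRS22], and for fully adaptive composition in [TKRH26].

The closest work is target charging. Building on sparse vector analyses such as [HR10], Cohen and Lyu [CL23] show that $k$ wrong guesses about $\eta$-DP mechanisms cost roughly as much as $2k$ releases. Liu et al. [LCC+26] tighten the count of privacy-relevant calls and extend the method to other privacy representations when suitable targets exist. They also show that the wrong-guess target can fail under a Rényi guarantee of a single order. These papers analyse particular stopping rules. We characterise all of them, and obtain smaller charges for guarantees other than pure DP.

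Our backward induction generalises the optimal online learners of Littlestone [Lit88] and of Filmus, Hanneke, Mehalel and Moran [FHMM23], who introduced the randomised Littlestone dimension. Defining an entropy as a least expected loss is standard in decision theory [GD04]. We are not aware of earlier work identifying these quantities with the privacy of a stopping rule.

## 2 Output-Level Filters

### 2.1 Sequential Privacy Model

We use the model of [TVC26a], with a finite request set and a finite output alphabet $\mathcal Y$, where $|\mathcal Y|\ge2$. In round $t$, an analyst chooses a request $R_t$ using the past transcript. A release rule then selects a mechanism, which is applied to the database to produce $Y_t$.

For neighbouring databases $x\sim x'$, a round is described by the pair $(P,Q)$ of conditional laws of $Y_t$. Its privacy loss is $\ell(Y_t)$, where $\ell:=\log(P/Q)$. The total loss after $t$ rounds is $L^{(t)}$.

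A filter accepts or rejects each request and halts at the first rejection. The number $T$ of releases is at most a finite horizon $N$. Neither the analyst nor the filter accesses the database, so the stopped transcript has log-likelihood ratio $L^{(T)}$.

### 2.2 Promises

**Definition 2.1 (Promise).** A *promise* is a non-empty compact set $\mathcal C$ of pairs $(P,Q)$ of mutually absolutely continuous distributions on $\mathcal Y$. It must be closed under swapping $P$ and $Q$, and under applying a common Markov kernel to both. A release process *obeys* $\mathcal C$ if all its pairs lie in $\mathcal C$.

Every promise contains all pairs $(P,P)$. Our three main examples are as follows.

- The *pure* promise requires $|\ell|\le\eta$.
- The *bounded-range* promise requires $\max\ell-\min\ell\le\eta$. The standard $\eta$-DP exponential mechanism obeys it [DR19].
- The *Gaussian* promise consists of the post-processings of $(\mathcal N(0,1),\mathcal N(\mu,1))$. This is $\mu$-Gaussian DP [DRS22].

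A promise is *$\eta$-bounded* if $|\ell|\le\eta$ for all its pairs, and we always take $\eta\le1$. It is *$\rho_0$-concentrated* if $D_\alpha(P\|Q)\le\alpha\rho_0$ for all its pairs and all $\alpha>1$ [BS16]. We consider only promises of these two kinds. The Gaussian promise is $\mu^2/2$-concentrated.

### 2.3 Privacy Filters

**Definition 2.2 (Output-level filter).** A filter is *output-level* if its decision in round $t$ is a function of $(R^t,Y^{t-1})$ and internal randomness, and this function is the same for every release process. Given a promise, set

$$\delta_T(\varepsilon):=\sup\mathbb E_x\big(1-e^{\varepsilon-L^{(T)}}\big)_+,\qquad D_\alpha(T):=\sup\frac{\log\mathbb E_xe^{(\alpha-1)L^{(T)}}}{\alpha-1}.$$

The suprema range over processes obeying the promise, request strategies and neighbouring pairs. The filter is *$(\varepsilon,\delta)$-valid* if $\delta_T(\varepsilon)\le\delta$.

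This is the universal validity of [TVC26a], restricted to processes that obey the promise. Our lower bounds use two databases. They extend to any database space with a neighbouring pair, by splitting it into two classes that separate the pair.

### 2.4 Tariffs and Forecast Cost

For a pair $(P,Q)$, write $\bar P:=(P+Q)/2$ and $b:=\tanh(\ell/2)$. Then $P=\bar P(1+b)$ and $Q=\bar P(1-b)$. The symmetrised relative entropy is

$$J(P,Q):=\tfrac12\sum_y\big(P(y)-Q(y)\big)\ell(y)=\mathbb E_{\bar P}[\ell b].$$

**Definition 2.3 (Tariff and entropy).** A *tariff* is a function $c:\mathcal Y\to[0,\infty)$ such that $\mathbb E_{\bar P}\,c\ge J(P,Q)$ for every $(P,Q)\in\mathcal C$. The *entropy* of a distribution $p$ is $H(p):=\inf_c\mathbb E_p\,c$, where $c$ ranges over tariffs.

Tariffs form a convex set. The constant $\kappa:=\sup_{\mathcal C}J$ is the *flat tariff*, and $\kappa\le\eta^2/2$ for an $\eta$-bounded promise. Other tariffs act as forecasts, making some outputs cheap and others expensive.

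Fix a deterministic filter. A history $h=(r_1,y_1,\dots,r_t,y_t)$ is *permitted* if all its requests are accepted. We write $hry$ for its extension by request $r$ and output $y$. A *forecaster* chooses a tariff $c_t$ from the history and the current request, and then pays $c_t(y_t)$.

**Definition 2.4 (Forecast cost).** $V(T)$ is the least $B$ such that some forecaster pays at most $B$ in total along every permitted history.

Lemma A.1 shows that the minimum exists and computes it.

Conversely, a forecaster and a budget $B$ define a *metered filter*. Up to the horizon, it accepts a request whenever the amount already paid, plus $\max_yc_t(y)$, is at most $B$. Its forecast cost is at most $B$. Every deterministic filter $T$ stops no later than some metered filter with budget $V(T)$.

## 3 Value of Outputs

### 3.1 Privacy Equals Forecast Cost

**Theorem 3.1 (Rényi divergence of an output-level filter).** *For every $\eta$-bounded promise, every deterministic output-level filter $T$ and every $1<\alpha\le1/(10\eta)$,*

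$$e^{-5\alpha\eta}\,\alpha V(T)\ \le\ D_\alpha(T)\ \le\ e^{5\alpha\eta}\,\alpha V(T).$$

*One process and request strategy satisfy the lower bound for all such $\alpha$ simultaneously.*

Rényi bounds alone do not give the best $(\varepsilon,\delta)$ guarantee. Fix $\varepsilon\ge0$ and define

$$\delta_G(\rho):=\mathbb E\big(1-e^{\varepsilon-G}\big)_+,\qquad G\sim\mathcal N(\rho,2\rho),$$

with $\delta_G(\infty):=1$. This is the privacy profile of $\sqrt{2\rho}$-Gaussian DP. It increases continuously and strictly from $0$ to $1$.

**Theorem 3.2 (Every output-level filter is Gaussian).** *Consider any sequence of alphabets, promises and deterministic output-level filters satisfying one of the following.*

*i) The promises are $\eta$-bounded with $\eta\to0$. The horizons are arbitrary.*

*ii) The promises are $\rho_0$-concentrated with $\rho_0\to0$ and $\rho_0\log N\to0$.*

*Then $\delta_T(\varepsilon)-\delta_G(V(T))\to0$.*

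The proofs are in Appendices B.1 and B.2. Inverting $\delta_G$ gives the following characterisation.

**Corollary 3.3 (Metered filters are complete).** *Let $\delta\in(0,1)$ and define $\rho^\star$ by $\delta_G(\rho^\star)=\delta$. In the setting of Theorem 3.2, every valid deterministic filter stops no later than a metered filter with budget $\rho^\star+o(1)$. Conversely, metered filters with any fixed budget below $\rho^\star$ are eventually valid.*

A filter that knows the mechanisms can reshape the privacy profile. For example, one filter in [TVC26a] achieves $\delta=0$ by stopping when the loss reaches $\pm\varepsilon$. Theorem 3.2 shows that outputs alone do not allow this. They determine only how quickly a Gaussian budget is spent.

### 3.2 Three Promises and Three Loss Functions

A *shattered tree* of a filter is a finite binary tree whose nodes are labelled by permitted histories, subject to one rule. The children of a node labelled $h$ must extend $hry$ and $hry'$, for some accepted request $r$ and outputs $y\ne y'$.

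Let $d(T)$ be the largest expected length of a fair-coin walk from the root to a leaf, over all shattered trees. This is twice the randomised Littlestone dimension of [FHMM23], with permitted histories in place of realisable samples.

**Theorem 3.4 (Tariffs of the three promises).**

*i) For the pure promise, $c\ge0$ is a tariff if and only if $c(y)+c(y')\ge2\eta\tanh(\eta/2)$ for all $y\ne y'$. Hence*

$$V(T)=\eta\tanh(\eta/2)\,d(T),\qquad H(p)=2q\,\eta\tanh(\eta/2).$$

*ii) For the bounded-range promise, consider the condition $\sqrt{c(y)}+\sqrt{c(y')}\ge A$ for all $y\ne y'$. It is sufficient with $A=\eta/\sqrt2$ and necessary with $A=\sqrt2\tanh(\eta/2)$. Hence*

$$H(p)=\big(1+O(\eta^2)\big)\tfrac{\eta^2}{2}\,q(1-q).$$

*iii) For the Gaussian promise with $\mu<2$, every distribution $\pi$ of full support gives a tariff*

$$c(y)=\frac{\mu^2}{1-\mu^2/4}\log\frac1{\pi(y)}.$$

*For binary outputs and fixed $q>0$, as $\mu\to0$,*

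$$H(p)=(1+o(1))\tfrac{\mu^2}{2}\,g(q),\qquad g(q):=\frac{\varphi(\Phi^{-1}(q))^2}{q(1-q)}.$$

The proof is in Appendix B.3. In case i), every tariff dominates a mixture of the flat tariff and a tariff that charges double for a wrong guess. By Corollary 3.3, round-by-round mixtures of ordinary composition and target charging therefore dominate every deterministic output-level filter for pure DP, up to $o(1)$ in the budget.

In case iii), $g(q)\sim2q\log(1/q)$ as $q\to0$. The leading constant $\mu^2$ in the logarithmic tariff is therefore optimal.

**Corollary 3.5 (Sharp cost of the sparse vector rule).** *Let $\mathcal Y=\{0,1\}$, and let $T$ stop after $k$ ones or $N$ rounds. Fix $q=k/N\in(0,1/2]$ and put $p=(1-q,q)$. Then, for any promise, as $N\to\infty$,*

$$(1-o(1))\,N H(p)\le V(T)\le N H(p).$$

The proof is in Appendix B.4. The analysis of [CL23] assigns this rule about $2k$ releases of cost $\eta^2/2$ each, a total of $k\eta^2$. That is sharp for pure DP. For the bounded-range promise the true cost is $(1-q)k\eta^2/2$, which is less than half as much. For Gaussian tests with small $q$ it is about $k\mu^2\log(N/k)$, and no noise is added to the threshold.

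### 3.3 Utility of Output-Level Filters

Suppose the requests are fixed and the outputs are i.i.d. with law $p$. The law of $T$ then depends only on $p$. Its $\delta$-clipped mean [TVC26a] is $U^p_\delta(T):=\mathrm{CM}(T)$, where

$$\mathrm{CM}(B):=\frac1{1-\delta}\int_0^\infty\big(\Pr(B>s)-\delta\big)_+\,ds.$$

Define the best clipped mean of a random Gaussian budget $B\in[0,\infty]$ by

$$u(\varepsilon,\delta):=\sup\{\mathrm{CM}(B):\ \mathbb E\,\delta_G(B)\le\delta\}.$$

This is finite, since $\Pr(B>s)\le\delta/\delta_G(s)$ and $1-\delta_G(s)$ decays exponentially.

**Theorem 3.6 (Utility is budget over entropy).** *Fix $\mathcal Y$, $\varepsilon\ge0$ and $\delta\in(0,1)$. Consider $\eta$-bounded promises with $\kappa>0$ and $\eta\to0$, or Gaussian promises with $\mu\to0$. For every $p$ of full support,*

$$\sup_T U^p_\delta(T)=(1+o(1))\,\frac{u(\varepsilon,\delta)}{H(p)},$$

*where $T$ ranges over all valid randomised output-level filters. One sequence of filters attains this for every such $p$. Among filters that ignore the outputs, the supremum is $(1+o(1))\,u(\varepsilon,\delta)/\kappa$.*

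The proof is in Appendix B.5. Seeing the outputs is thus worth a factor $\kappa/H(p)$, whatever the privacy target.

## 4 Beyond a Single Filter

A data handler may not know in advance which stopping rule suits the interaction. Cohen and Lyu run $m$ target counters together at the price of multiplying $\delta$ by $m$ [CL23, Lemma 2.7]. The forecasting description replaces this factor by an additive regret term.

**Proposition 4.1 (Combining filters).** *Let the promise be $\eta$-bounded, and let $T_1,\dots,T_m$ be deterministic output-level filters with $V(T_i)\le B$. Then*

$$V\big(\max_iT_i\big)\le B+\eta\sqrt{6B\log m}+3\eta^2\log m.$$

*In particular, if $\eta\to0$ and $\log m=o(\eta^{-2})$, the maximum of $m$ deterministic $(\varepsilon,\delta)$-valid filters is $(\varepsilon,\delta+o(1))$-valid.*

The proof is in Appendix B.6.

Tariffs also give output-level odometers. For an $\eta$-bounded promise, any forecaster and $1<\alpha\le1/(10\eta)$, Lemma A.3 and Ville's inequality show that

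$$\mathcal O^t:=\alpha e^{5\alpha\eta}\sum_{i\le t}c_i(Y_i)+\frac{\log(1/\delta)}{\alpha-1}$$

satisfies $\Pr_x(\exists t:L^{(t)}>\mathcal O^t)\le\delta$.

## 5 Discussion and Open Problems

Realisation-level information has two uses. A filter can notice that a round was predictable, and it can notice that privacy losses of opposite sign have cancelled. Our results separate these uses. The first needs only the outputs and is measured by $V$. The second needs the mechanisms.

The $(\varepsilon,\delta)$ statements are asymptotic, with $\delta$ fixed. Theorem 3.1 applies at finite parameters, but only to orders $\alpha=O(1/\eta)$. Some restriction is necessary, since a single wrong guess can cost order $\eta\log(1/\delta)$ [CL23]. We have not characterised valid filters when this quantity is comparable to $\varepsilon$, or when $\rho_0\log N$ does not vanish.

It also remains to find the Gaussian entropy for larger alphabets, and the optimal expected anytime overshoot of output-level odometers.

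## Appendix A: Supporting Results

### A.1 Backward Induction

**Lemma A.1.** *Set $V(h):=0$ if no request is accepted at the permitted history $h$. Otherwise set*

$$V(h):=\max_{r\text{ accepted}}\ \sup_{(P,Q)\in\mathcal C}\Big[J(P,Q)+\sum_y\bar P(y)V(hry)\Big].\tag{A.1}$$

*Then $c_{h,r}(y):=V(h)-V(hry)$ is a tariff for every accepted $r$, and $V(T)=V(\varnothing)$.*

*Proof.* The tariff inequality restates (A.1). Taking $P=Q$ to be a point mass gives $c_{h,r}\ge0$. These charges telescope, so $V(T)\le V(\varnothing)$.

Conversely, take any forecaster, and let $W(h)$ be its largest total payment after $h$. Suppose inductively that $W(hry)\ge V(hry)$. For each accepted $r$, with tariff $c$, and each $(P,Q)\in\mathcal C$,

$$W(h)\ge\sum_y\bar P(y)\big(c(y)+W(hry)\big)\ge J(P,Q)+\sum_y\bar P(y)V(hry).$$

Hence $W(h)\ge V(h)$. ∎

### A.2 No Output Need Be Expensive

**Lemma A.2.** *If $c$ is a tariff for an $\eta$-bounded promise, then so is $\min(c,3\eta^2)$.*

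*Proof.* Let $y_0$ minimise $c$. If $c(y_0)\ge\eta^2/2$, the capped function dominates the flat tariff and we are done.

Otherwise, let $E:=\{c>3\eta^2\}$. Take $(P,Q)\in\mathcal C$, and obtain $(P',Q')\in\mathcal C$ by relabelling every output in $E$ as $y_0$.

We have $J=\sum_yj(P(y),Q(y))$ for the convex function $j(v,w)=\frac12(v-w)\log(v/w)$. The terms in $E$ sum to at most $\frac12\eta^2\bar P(E)$. Write

$$(P(E),Q(E))=\bar P(E)\,(1+b_E,\,1-b_E),\qquad |b_E|\le\eta/2.$$

By convexity, relabelling changes the term at $y_0$ by at least

$$\nabla j\big(P(y_0),Q(y_0)\big)\cdot\big(P(E),Q(E)\big)=\bar P(E)\big[1-\cosh\ell_0+b_E(\ell_0+\sinh\ell_0)\big]\ge-2\eta^2\bar P(E),$$

where $\ell_0=\ell(y_0)$. If $\bar P(y_0)=0$, the change is non-negative. Therefore

$$J(P,Q)\le J(P',Q')+\tfrac52\eta^2\bar P(E)\le\mathbb E_{\bar P}[c\mathbf 1_{E^c}]+\big(c(y_0)+\tfrac52\eta^2\big)\bar P(E)\le\mathbb E_{\bar P}\min(c,3\eta^2).\qquad∎$$

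### A.3 Exponential Moments of One Round

**Lemma A.3.** *Let $(P,Q)$ belong to an $\eta$-bounded promise, and write $J=J(P,Q)$. Let $\lambda>0$ and $\alpha:=\lambda+1\le1/(10\eta)$, and put $\theta_\pm:=\lambda\alpha e^{\pm5\alpha\eta}$.*

*i) $\lambda\alpha e^{-3\alpha\eta}J\le\log\mathbb E_Pe^{\lambda\ell}\le\lambda\alpha e^{2\alpha\eta}J$.*

*ii) Every tariff $c$ satisfies $\mathbb E_Pe^{\lambda\ell-\theta_+c}\le1$.*

*iii) If $c\ge0$ and $\mathbb E_{\bar P}\,c=J$, then $\mathbb E_Pe^{\lambda\ell-\theta_-c}\ge1$.*

*Proof.* i) Since $\mathbb E_Pe^{-\ell}=1$, we have

$$a:=\mathbb E_Pe^{\lambda\ell}-1=\mathbb E_Pf(\ell),\qquad f(z):=e^{\lambda z}-1+\lambda(e^{-z}-1).$$

Here $f(0)=f'(0)=0$. On $[-\eta,\eta]$, the second derivative $f''(z)=\lambda^2e^{\lambda z}+\lambda e^{-z}$ is within a factor $e^{\alpha\eta}$ of $\lambda\alpha$. Also $J=\frac12\mathbb E_P[\ell(1-e^{-\ell})]$ is within a factor $e^\eta$ of $\frac12\mathbb E_P\ell^2$.

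Thus $a$ is within a factor $e^{2\alpha\eta}$ of $\lambda\alpha J$. In particular $a\le\alpha\eta$, and the claim follows from $ae^{-a}\le\log(1+a)\le a$.

For the other two parts, let $P_\lambda:=Pe^{\lambda\ell}/(1+a)$. This distribution is pointwise within a factor $e^{2\alpha\eta}$ of $\bar P$, and

$$\log\mathbb E_Pe^{\lambda\ell-\theta c}=\log\mathbb E_Pe^{\lambda\ell}+\log\mathbb E_{P_\lambda}e^{-\theta c}.$$

ii) By Lemma A.2 we may assume $c\le3\eta^2$, so that $\theta_+c\le\alpha\eta$. The inequality $e^{-z}\le1-ze^{-z}$ gives

$$\log\mathbb E_{P_\lambda}e^{-\theta_+c}\le-\theta_+e^{-3\alpha\eta}\,\mathbb E_{\bar P}\,c\le-\lambda\alpha e^{2\alpha\eta}J.$$

Add the upper bound in i).

iii) Jensen's inequality gives $\log\mathbb E_{P_\lambda}e^{-\theta_-c}\ge-\theta_-e^{2\alpha\eta}J=-\lambda\alpha e^{-3\alpha\eta}J$. Add the lower bound in i). ∎

### A.4 Gaussian Limits

**Lemma A.4.** *Suppose $\mathbb Ee^{-L_n}\le1$ and $\mathbb Ee^{\lambda L_n}\to e^{\lambda(\lambda+1)\rho}$ for every $\lambda>0$, where $0\le\rho<\infty$. Then $\mathbb E(1-e^{\varepsilon-L_n})_+\to\delta_G(\rho)$.*

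*Proof.* The hypotheses make $(L_n)$ tight and each $(e^{\lambda L_n})$ eventually uniformly integrable. Every weak limit point therefore has the same moment generating function as $\mathcal N(\rho,2\rho)$ on $(0,\infty)$, which determines its law. The function $(1-e^{\varepsilon-z})_+$ is bounded and continuous. ∎

### A.5 From Concentrated to Bounded Promises

**Lemma A.5.** *Let $\mathcal C$ be $\rho_0$-concentrated. Let $\gamma\in(0,1)$, and suppose $\eta^2:=8\rho_0\log(6/\gamma)\le1$. Use primes for quantities defined by the $\eta$-bounded promise $\mathcal C':=\{(P,Q)\in\mathcal C:|\ell|\le\eta\}$. Then*

$$0\le\kappa-\kappa'\le2\gamma,\qquad0\le H-H'\le5\gamma,\qquad0\le V-V'\le5N\gamma,$$

$$0\le\delta_T(\varepsilon)-\delta'_T(\varepsilon)\le(1+e^\varepsilon)N\gamma.$$

*Proof.* The lower bounds follow from $\mathcal C'\subseteq\mathcal C$.

Take $(P,Q)\in\mathcal C$, and let $E:=\{|\ell|>\eta\}$. The Rényi bounds in both directions give $\mathbb E_{\bar P}e^{s|\ell|}\le2e^{2\rho_0s^2}$ for $s\ge1$. With $s=\eta/(4\rho_0)\ge1/\eta$,

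$$\mathbb E_{\bar P}\big[e^{|\ell|/\eta}\mathbf 1_E\big]\le2e^{1-s\eta+2\rho_0s^2}\le\gamma.\tag{A.2}$$

Put $w:=|P-Q|\mathbf 1_E/\eta$ and $a:=\sum_yw(y)$, and define

$$P':=\frac{P+w}{1+a},\qquad Q':=\frac{Q+w}{1+a}.$$

This pair is a post-processing of $(P,Q)$. Its loss is unchanged off $E$, and has magnitude at most $|P-Q|/w=\eta$ on $E$. So it lies in $\mathcal C'$.

Since $|P-Q|\le\bar P|\ell|$, (A.2) shows that $a\le\gamma$ and that $E$ contributes at most $\gamma$ to $J(P,Q)$. As $J(P,Q)\le\rho_0\le1$, it follows that $J(P,Q)\le J(P',Q')+2\gamma$. This bounds $\kappa$.

Each distribution has moved by at most $\gamma$ in total variation. Hence, if $c$ is a tariff for $\mathcal C'$, Lemma A.2 shows that $\min(c,3\eta^2)+5\gamma$ is a tariff for $\mathcal C$. This bounds $H$ and $V$.

Finally, replacing every pair of a process in this way moves each law of the stopped transcript by at most $N\gamma$ in total variation. This bounds $\delta_T(\varepsilon)$. ∎

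## Appendix B: Deferred Proofs

We write $\alpha=\lambda+1$ throughout.

### B.1 Proof of Theorem 3.1

Let $c_t$ be the tariffs of Lemma A.1, and put $C_t:=\sum_{i\le t}c_i(Y_i)$.

**Upper bound.** On any process obeying the promise, Lemma A.3 ii) makes $\exp(\lambda L^{(t)}-\theta_+C_t)$ a supermartingale up to time $T$. Since $C_T\le V(T)$, we obtain $\mathbb E_xe^{\lambda L^{(T)}}\le e^{\theta_+V(T)}$.

**Lower bound.** The function $J$ is continuous on $\eta$-bounded pairs, so the supremum in (A.1) is attained. At each history, let the analyst send a maximising request and let the process use a maximising pair. We call this the *extremal process*. It does not depend on $\lambda$.

Every round has $\mathbb E_{\bar P}\,c_t=J(P,Q)$. By Lemma A.3 iii), $\exp(\lambda L^{(t)}-\theta_-C_t)$ is a submartingale. The interaction ends only where no request is accepted, so $C_T=V(T)$ on every path. Hence $\mathbb E_xe^{\lambda L^{(T)}}\ge e^{\theta_-V(T)}$. ∎

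### B.2 Proof of Theorem 3.2

Case ii) follows from case i) by Lemma A.5 with $\gamma=\rho_0/N$, since $\delta_G$ is uniformly continuous. For case i), it suffices to treat subsequences along which $V(T)\to V\in[0,\infty]$.

**Lower bound for finite $V$.** On the extremal process, Theorem 3.1 gives $\mathbb E_xe^{\lambda L^{(T)}}\to e^{\lambda\alpha V}$ for every $\lambda>0$. Lemma A.4 then gives $\liminf\delta_T(\varepsilon)\ge\delta_G(V)$.

**Upper bound for finite $V$.** Take any sequence of processes, strategies and neighbouring pairs, and fix $\rho>V$. Let $J_t$ be the value of $J$ for the pair in round $t$, which is determined before $Y_t$ is drawn. Put $S_t:=\sum_{i\le t}J_i$.

We first show that $S_T\le\rho$ with high probability. Cap the optimal tariffs at $3\eta^2$ using Lemma A.2, and let $C_t$ be the capped total. Since $P\ge e^{-\eta}\bar P$,

$$\mathbb E_Pe^{-c_t/\eta}\le1-e^{-3\eta}\,\mathbb E_Pc_t/\eta\le\exp\big(-e^{-4\eta}J_t/\eta\big).$$

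So $\exp\big((e^{-4\eta}S_t-C_t)/\eta\big)$ is a supermartingale, and

$$\Pr_x(S_T>\rho)\le\exp\Big(-\frac{e^{-4\eta}\rho-V(T)}{\eta}\Big)\to0.\tag{B.1}$$

Next, let $T'$ be the largest $t\le T$ with $S_t\le\rho$. The event $\{T'\ge t\}$ is determined before $Y_t$ is drawn. We pad the loss to use the full budget. Set $L':=L^{(T')}+G'$, where, given the interaction, $G'$ is normal with mean $\rho-S_{T'}$ and variance $2(\rho-S_{T'})$.

The conditional mean of $e^{-G'}$ is $1$. Jensen's inequality therefore gives

$$\mathbb E_x\big(1-e^{\varepsilon-L^{(T)}}\big)_+\le\Pr_x(S_T>\rho)+\mathbb E_x\big(1-e^{\varepsilon-L'}\big)_+.\tag{B.2}$$

Let $K_t$ be the sum of $\log\mathbb E_Pe^{\lambda\ell}$ over the first $t$ rounds. Then $\exp(\lambda L^{(t)}-K_t)$ is a martingale of mean one. Lemma A.3 i) gives

$$|K_{T'}-\lambda\alpha S_{T'}|\le\lambda\alpha\rho\,(e^{3\alpha\eta}-1)\to0.$$

Consequently,

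$$\mathbb E_xe^{\lambda L'}=e^{\lambda\alpha\rho}\,\mathbb E_xe^{\lambda L^{(T')}-\lambda\alpha S_{T'}}\to e^{\lambda\alpha\rho}.$$

Lemma A.4, (B.1) and (B.2) give $\limsup\delta_T(\varepsilon)\le\delta_G(\rho)$. Now let $\rho\downarrow V$.

**Infinite $V$.** Using the flat tariff in round $t$ shows that $V(T\wedge t)\le V(T\wedge(t-1))+\eta^2/2$. For any finite $\rho$, we can thus choose $t$ so that $V(T\wedge t)\to\rho$. Truncating a transcript is post-processing, so the finite case gives $\liminf\delta_T(\varepsilon)\ge\delta_G(\rho)$. Let $\rho\to\infty$. ∎

### B.3 Proof of Theorem 3.4

**Pure promise.** Here $\kappa=\eta\tanh(\eta/2)$. Randomised response on $\{y,y'\}$ has a uniform midpoint and $J=\kappa$. This proves necessity.

For sufficiency, note that for any $y_0$,

$$J\le\frac\eta2\sum_y|P(y)-Q(y)|\le\eta\sum_{y\ne y_0}|P(y)-Q(y)|\le2\kappa\,\bar P(\mathcal Y\setminus\{y_0\}).$$

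So $2\kappa\mathbf 1\{y\ne y_0\}$ is a tariff. This is the analogue of the NotPrior lemma of [CL23].

Now let $c$ satisfy the pairwise condition, let $y_0$ minimise $c$, and put $s:=\min\{1,c(y_0)/\kappa\}$. Then

$$c(y)\ge s\kappa+(1-s)\,2\kappa\mathbf 1\{y\ne y_0\}.$$

Hence $c$ is a tariff. Minimising over these mixtures gives $H(p)=2q\kappa$.

The supremum in (A.1) is the least $v$ for which $v-V(hr\,\cdot)$ is a tariff. The recursion therefore becomes

$$V(h)=\max_r\max\Big\{\max_yV(hry),\ \max_{y\ne y'}\Big[\kappa+\frac{V(hry)+V(hry')}2\Big]\Big\}.$$

Consider the largest expected depth of a shattered tree whose root extends $h$. It satisfies the same recursion with $1$ in place of $\kappa$, because the root either strictly extends $h$ or branches at $h$. Thus $V(T)=\kappa\,d(T)$.

**Bounded-range promise.** Since $\mathbb E_{\bar P}b=0$ and $b$ is a $\frac12$-Lipschitz function of $\ell$,

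$$J=\operatorname{Cov}_{\bar P}(\ell,b)\le\tfrac12\operatorname{Var}_{\bar P}\ell\le\tfrac12\mathbb E_{\bar P}(\ell-a)^2\qquad\text{for every }a\in\mathbb R.$$

Suppose the condition holds with $A=\eta/\sqrt2$. Let $y_0$ minimise $c$, and put $s:=\min\{\frac12,\sqrt{2c(y_0)}/\eta\}$. Then $c(y_0)\ge s^2\eta^2/2$, and $c(y)\ge(1-s)^2\eta^2/2$ for $y\ne y_0$.

The values of $\ell$ lie in some interval $[l,l+\eta]$. Let $a$ be the point of $[l+s\eta,\ l+(1-s)\eta]$ nearest to $\ell(y_0)$, or any point of that interval if $\bar P(y_0)=0$. Then $\frac12(\ell-a)^2\le c$ on the support of $\bar P$, so $c$ is a tariff.

For necessity, let $w:=\tanh(\eta/2)$ and $s\in(0,1)$. Take the pair on $\{y,y'\}$ with $\bar P=(1-s,s)$ and $b=(-sw,(1-s)w)$. Its loss has range

$$2\operatorname{artanh}(sw)+2\operatorname{artanh}((1-s)w)\le\eta,$$

and $J\ge2\mathbb E_{\bar P}b^2=2w^2s(1-s)$. Every tariff thus satisfies $c(y)/s+c(y')/(1-s)\ge2w^2$. The infimum of the left side over $s$ is $(\sqrt{c(y)}+\sqrt{c(y')})^2$.

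Under the pairwise condition with constant $A$, the least value of $\mathbb E_pc$ is

$$A^2\min_{y_0,\ 0\le s\le1/2}\big[p(y_0)s^2+(1-p(y_0))(1-s)^2\big]=A^2q(1-q).$$

This gives the entropy.

**Gaussian promise: logarithmic loss.** Let $Z$ be standard normal. Jensen's inequality gives

$$e^{s\varphi(z)/\Phi(z)}\le\mathbb E[e^{-sZ}\mid Z\le z]\le e^{s^2/2}/\Phi(z).$$

Optimising over $s$ yields $\varphi/\Phi\le\sqrt{-2\log\Phi}$. Equivalently, $\sqrt{-2\log\Phi}$ is $1$-Lipschitz.

By the Neyman–Pearson lemma, $|\Phi^{-1}(P(y))-\Phi^{-1}(Q(y))|\le\mu$. So $a:=\sqrt{-2\log P(y)}$ and $a':=\sqrt{-2\log Q(y)}$ differ by at most $\mu$. Using $\ell=(a'^2-a^2)/2$ and $\bar P=\sqrt{PQ}\cosh(\ell/2)$,

$$\frac{\ell^2}2\le\mu^2\,\frac{a^2+a'^2}4=\mu^2\log\frac{\cosh(\ell/2)}{\bar P}\le\mu^2\log\frac1{\bar P}+\frac{\mu^2\ell^2}8.$$

Since $J\le\frac12\mathbb E_{\bar P}\ell^2$, we obtain

$$J\le\frac{\mu^2}{1-\mu^2/4}\,\mathbb E_{\bar P}\log\frac1{\bar P}.\tag{B.3}$$

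Gibbs' inequality lets us replace $\bar P$ inside the logarithm by any $\pi$.

**Gaussian promise: binary entropy.** We first check that $g$ is concave on $(0,1)$. Put $z:=\Phi^{-1}(q)$. Direct differentiation gives

$$\tfrac12q(1-q)g''(q)=\big(a_1(z)-a_2(z)\big)^2+g(q)-1,\qquad a_1:=z+\frac\varphi\Phi,\quad a_2:=\frac\varphi{1-\Phi}.$$

Both $a_1$ and $a_2$ are positive and increasing. They satisfy

$$a_1(-1)\in(0.52,0.53),\qquad a_2(-1)\in(0.28,0.29),\qquad a_1(0)=a_2(0)<0.8.$$

Treating $z\le-1$ and $-1\le z\le0$ separately gives $|a_1-a_2|<0.53$ for $z\le0$. By the symmetry $g(q)=g(1-q)$, it follows that $g''<0$ wherever $g<0.7$. Since $g(\frac12)=2/\pi<0.7$ and $g'(\frac12)=0$, the function decreases away from $\frac12$ and is concave throughout.

Now take a binary pair with $\bar P(1)=v$, and fix $\zeta>0$. Then

$$J=\tfrac12\big(P(1)-Q(1)\big)\big(\operatorname{logit}P(1)-\operatorname{logit}Q(1)\big).$$

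For $v$ in a compact subset of $(0,1)$, Taylor expansion gives $J\le\frac{\mu^2}2(g(v)+o(1))$ uniformly. Equality holds for the threshold test with that midpoint, which proves the lower bound on $H$.

For $v$ close enough to $0$ or $1$, and $\mu\le1$, (B.3) gives $J\le\zeta\mu^2/2$. Let $\Lambda\ge g$ be the tangent line to $g$ at $q$. For small $\mu$, the function $c(y)=\frac{\mu^2}2(\Lambda(y)+\zeta)$ on $\{0,1\}$ is therefore a tariff. Its mean under $(1-q,q)$ is $\frac{\mu^2}2(g(q)+\zeta)$, which proves the upper bound. ∎

### B.4 Proof of Corollary 3.5

Exchanging the two output labels preserves the set of tariffs. Since $q\le\frac12$, the infimum defining $H(p)$ can be restricted to tariffs with $c(1)\ge c(0)$. Using such a tariff in every round costs at most $Nc(0)+k(c(1)-c(0))=N\,\mathbb E_pc$. This is the upper bound.

For the lower bound, feed an optimal forecaster i.i.d. outputs with law $p$. Each round costs at least $H(p)$ in conditional expectation, so $V(T)\ge H(p)\,\mathbb E_pT$. By the law of large numbers, $\mathbb E_pT=(1-o(1))N$. ∎

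### B.5 Proof of Theorem 3.6

We first treat $\eta$-bounded promises. Every tariff has $\max c\ge\kappa$, so

$$\kappa\min_yp(y)\le H(p)\le\kappa.$$

**A process that imitates $p$.** Let $F(p)$ be the supremum of $\sum_jw_jJ(P_j,Q_j)$ over finite mixtures of pairs in $\mathcal C$ with $\sum_jw_j\bar P_j=p$. This function is concave, non-negative and bounded.

At the interior point $p$, it has a supporting affine function $p'\mapsto\mathbb E_{p'}c$. This $c$ is a tariff, so $H(p)\le F(p)$. Averaging the tariff inequality gives $F(p)\le H(p)$. We may therefore fix a mixture with

$$\bar J:=\sum_jw_jJ(P_j,Q_j)=(1-o(1))H(p).$$

Draw a non-adaptive process at random. Independently for each round $t$, choose an index $j_t\sim w$, and use $(P_{j_t},Q_{j_t})$ or $(Q_{j_t},P_{j_t})$ with equal probability. Every realisation obeys the promise, so a valid filter's privacy inequalities also hold on average over the draw.

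On average under $x$, the pairs $(j_t,Y_t)$ are i.i.d. with law $w_j\bar P_j(y)$. In particular, the outputs are i.i.d. with law $p$.

Condition on all the $(j_t,Y_t)$ and on the filter's randomness. This fixes $T$. The loss increments remain independent, and the $t$-th equals $\pm a_t$ with probabilities $e^{\pm a_t}/(1+e^{\pm a_t})$, where $a_t:=|\ell_{j_t}(Y_t)|$. This is the loss of a randomised response whose value of $J$ is $f_t:=a_t\tanh(a_t/2)$.

**Upper bound.** Let $T$ be valid. Pass to a subsequence along which $\bar JT$ converges in law to some $B\in[0,\infty]$. Fix $K<\infty$. The truncated filter $T_K:=T\wedge\lfloor K/\bar J\rfloor$ is also valid.

The $f_t$ are i.i.d. in $[0,\eta^2/2]$ with mean $\bar J$. Their sum over $\lfloor K/\bar J\rfloor$ rounds has variance at most $K\eta^2/2$. By Kolmogorov's inequality,

$$\Sigma:=\sum_{t\le T_K}f_t=\bar JT_K+o(1)\quad\text{in probability}.$$

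By Lemmas A.3 i) and A.4, the conditional mean of $(1-e^{\varepsilon-L^{(T_K)}})_+$ is $\delta_G(\Sigma)+o(1)$, uniformly on $\{\Sigma\le K+1\}$. Validity then gives $\mathbb E\,\delta_G(B\wedge K)\le\delta$. Letting $K\to\infty$ yields $\mathbb E\,\delta_G(B)\le\delta$, so $\mathrm{CM}(B)\le u(\varepsilon,\delta)$.

To pass to the limit in the clipped mean, we use a tail argument like that of [TVC26a]. For $|\ell|\le1$ we have $\sqrt{1-b^2}\le1-\ell b/5$. Hence, on average over the draw,

$$\mathbb E_xe^{-L^{(t)}/2}=\mathbb E_{x'}e^{L^{(t)}/2}\le e^{-t\bar J/5}.$$

Apply validity to the event $\{T\ge t,\ L^{(t)}\ge0\}$ and use Markov's inequality twice. This gives

$$\Pr(T\ge t)\le\delta+(1+e^\varepsilon)e^{-t\bar J/5}.$$

By dominated convergence, $\bar J\,U^p_\delta(T)=\mathrm{CM}(\bar JT)\to\mathrm{CM}(B)\le u(\varepsilon,\delta)$.

**Lower bound.** Fix $\zeta>0$. Truncate a nearly optimal budget and round its positive values strictly downwards. This gives a bounded, finitely valued $B$ with

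$$\mathbb E\,\delta_G(B)<\delta,\qquad\mathrm{CM}(B)\ge u(\varepsilon,\delta)-\zeta.$$

The filter draws $B$ and runs a metered filter with that budget and horizon $\lceil\kappa^{-2}\rceil$. It uses the flat tariff for the first $\lceil\kappa^{-1/2}\rceil$ rounds, at total cost $o(1)$. It then computes the empirical law $\hat p$ and switches to a fixed tariff $c$ with $\mathbb E_{\hat p}c\le H(\hat p)+\kappa^2$.

Applying Theorem 3.2 to each value of $B$ gives $\delta_T(\varepsilon)\le\mathbb E\,\delta_G(B)+o(1)$. So the filter is eventually valid.

The function $H/\kappa$ is concave with values in $[0,1]$. It is therefore Lipschitz near $p$, with a constant depending only on $p$. Since $\hat p\to p$ in probability, with probability tending to one we have $\max c=O(\kappa)$ and $\mathbb E_pc=(1+o(1))H(p)$.

Chebyshev's inequality now gives $H(p)T\to B$ in probability. By Fatou's lemma,

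$$\liminf H(p)\,U^p_\delta(T)\ge u(\varepsilon,\delta)-\zeta.$$

The construction does not use $p$. The convergence is uniform on compact sets of full-support distributions, so letting $\zeta\to0$ slowly gives one sequence of filters that works for all $p$.

**Filters that ignore the outputs.** Here the law of $T$ does not depend on the process. The upper bound applies with a single pair attaining $J=\kappa$ in place of the mixture. The lower bound applies with the flat tariff throughout.

**Gaussian promises.** Here $\kappa=\Theta(\mu^2)$, by the threshold tests above. Apply Lemma A.5 with $\gamma=\kappa^3$. Then $\eta\to0$, and $H$ and $\kappa$ change by $O(\kappa^3)$.

A filter valid for $\mathcal C$ is valid for $\mathcal C'$, which gives the upper bounds. The filters constructed for $\mathcal C'$ have $N\gamma\to0$ and a strict margin in $\delta$. They are therefore eventually valid for $\mathcal C$. ∎

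### B.6 Proof of Proposition 4.1

We use the following guarantee for Hedge [FS97]. Suppose $m$ experts have losses in $[0,1]$, and one of them has total loss at most a known bound $B'$. Then Hedge's total mixture loss is at most $B'+\sqrt{2B'\log m}+\log m$.

Let expert $i$ use the optimal tariffs for $T_i$, capped at $3\eta^2$, and the flat tariff once $T_i$ has halted. Hedge's mixture of these tariffs is again a tariff.

Every history permitted by $\max_iT_i$ is permitted by some $T_i$, and that expert pays at most $B$ along it. Rescaling the losses by $3\eta^2$ gives the stated bound. The final claim follows from Corollary 3.3 and Theorem 3.2. ∎

## References

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[CL23] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. arXiv:2302.11044.

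[DR19] D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.

[DRS22] J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. COLT 2023; arXiv:2302.13849.

[FS97] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci., 1997.

[GD04] P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. Ann. Statist., 2004.

[HR10] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[LCC+26] P. Liu, A. Caulfield, M. Chen, R. Cummings, R. Geambasu, M. Lécuyer and P. Tholoniat. Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559.

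[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[RHL+26] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues: a characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815.

[RRUV16] R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. NeurIPS 2016.

[TKRH26] L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756.

[TVC26a] S. Taylor, P. K. Vippathalla and J. P. Coon. An information hierarchy of privacy filters and odometers. arXiv:2611.03130.

[TVC26b] S. Taylor, P. K. Vippathalla and J. P. Coon. Realisation-level privacy filtering. arXiv:2604.08630.
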